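\documentclass[12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\nat}{{\mathbb N}}
\newcommand{\ganz}{{\mathbb Z}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}
\sloppy
\title[Compound Delaporte mixtures with Borel summands]{A short proof for compound shifted\\ Delaporte mixtures with Borel summands}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Finner, Kern and Scheer showed that for $\lambda\in(0,1)$, $\theta\geq0$ and every integer $k\geq1$ the distribution with weights proportional to $(\theta+\lambda n)^{n+k-1}e^{-\lambda n}/n!$ is a compound shifted Delaporte mixture with Borel summands of parameter $\lambda$. We give a short self-contained proof of this theorem, including the recursion for the mixing distribution. It uses a classical coefficient formula, which we prove in a few lines, and the derivative of the Delaporte generating function. The closed formulas for the corresponding compound Bartlett and Delaporte distributions are read off along the way. We also show that for $\theta>0$ and negative integers $k$ there is no compound representation with Borel summands of parameter $\lambda$.
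\end{abstract}

\maketitle

\section{Introduction}

Given i.i.d.\ random variables $(Y_i)_{i\in\nat}$, write $T_0=0$ and $T_r=Y_1+\cdots+Y_r$. If $N$ is an $\nat_0$-valued random variable independent of the summands, the law of $T_N$ is called a compound distribution. In this note $\lambda\in(0,1)$ is fixed and the summands follow the Borel distribution
\begin{equation}\label{borel}
P\{Y_i=n\}=\frac{(\lambda n)^{n-1}}{n!}\,e^{-\lambda n}\quad\text{ for }n\in\nat.
\end{equation}

Motivated by limit laws in multiple testing and by claim number models in insurance, Finner, Kern and Scheer \cite{FKS} studied the family
\begin{equation}\label{pk}
p_k(n)=\frac1{S(k,\theta,\lambda)}\,\frac{(\theta+\lambda n)^{n+k-1}}{n!}\,e^{-(\theta+\lambda n)}\quad\text{ for }n\in\nat_0.
\end{equation}
Here $k\in\ganz$ and $\theta\geq0$, with $\theta>0$ if $k\leq0$; the constant $S(k,\theta,\lambda)$ normalizes the total mass, and $0^0=1$. The case $k=0$ is the generalized Poisson distribution (GPD) of Consul and Jain \cite{CJ}. The main result of \cite{FKS}, Theorem 3.8 there, states that for every $k\in\nat$ the distribution $p_k$ is the law of $T_N$, where $N$ is a finite mixture of shifted Delaporte distributions with recursively given weights. Theorems 3.3 and 3.4 of \cite{FKS} give closed formulas when $N$ has a Bartlett or a Delaporte distribution with the same parameter $\lambda$.

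The proofs in \cite{FKS} proceed in stages. The convolution powers of \eqref{borel} are obtained from an Abel identity and then summed to give the GPD. The Bartlett case and the mixture theorem follow by differentiating compositions with the implicitly defined Borel generating function, and the Delaporte case rests on a multinomial Abel identity of Hurwitz.

Closely related identities are known in combinatorics. Up to scaling, $S(k,\theta,\lambda)$ is a series from Ramanujan's notebooks; see \cite{DZ} and Section 3.2 of \cite{Ges}. For $\theta=0$ the generating function identity behind the mixture theorem is Proposition 1 of Smiley \cite{Smi}, proved with a differential operator of Carlitz \cite{Car}. For general $\theta$, Ding and Zeng \cite{DZ} prove an explicit expansion, conjectured by Vigren and Dieckmann, in terms of associated Stirling numbers. Together with the inversion of the tree function, their expansion also leads to the mixture representation.

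Our proof passes to single probabilities at the outset. By a classical form of Lagrange's formula, the compound Delaporte probability at $n$ is a constant multiple of an ordinary Delaporte probability whose Poisson parameter is $\theta+\lambda n$. This observation already contains the closed formulas. It also reduces the mixture theorem to one derivative of an elementary function. The Borel generating function, Abel identities and Stirling numbers are not needed, and no outside result is invoked.

Section 2 proves the coefficient formula. Section 3 derives the three theorems of \cite{FKS} just mentioned, answers the question left open there for negative $k$, and ends with a comparison of the arguments.

\section{The Borel distribution}

It is convenient to construct the summands first and to verify \eqref{borel} afterwards. Let $Y_1,Y_2,\ldots$ be the numbers of vertices of independent Galton-Watson trees whose offspring distribution is Poisson with mean $\lambda$. They are almost surely finite, since their mean is $\sum_{i\geq0}\lambda^i$. If we delete one root from a forest of $r$ such trees, its children become the roots of new independent trees. Hence
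\begin{equation}\label{step}
T_r\eqd1+T_{r-1+X}\quad\text{ for }r\in\nat,
\end{equation}
where $X$ is Poisson with mean $\lambda$ and independent of $(Y_i)_{i\in\nat}$.

We abbreviate probability generating function by pgf and write $[z^n]F(z)$ for the coefficient of $z^n$ in a power series $F$; it is zero for $n<0$. The next lemma is a special case of Lagrange's formula in the form (2.1.2) of \cite{Ges}. Proving it by induction is also a known idea; see \cite{HK}, \cite{SW} and Section 4.2 of \cite{Ges}.

\begin{lemma}\label{coef}
If $N$ is independent of $(Y_i)_{i\in\nat}$ and has pgf $f$, then
\begin{equation}\label{L}
P\{T_N=n\}=[z^n]\,(1-\lambda z)\,f(z)\,e^{\lambda n(z-1)}\quad\text{ for }n\in\nat_0.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $n$, for all $N$ simultaneously. For $n=0$ both sides equal $P\{N=0\}$. Let $n\geq1$. Both sides are linear in the law of $N$, so we may assume that $N=r$ is constant. For $r=0$ both sides vanish, because $(\lambda n)^n/n!=\lambda(\lambda n)^{n-1}/(n-1)!$. For $r\geq1$ the variable $r-1+X$ has pgf $z^{r-1}e^{\lambda(z-1)}$, so \eqref{step} and the induction hypothesis give
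$$P\{T_r=n\}=P\{T_{r-1+X}=n-1\}=[z^{n-1}]\,(1-\lambda z)\,z^{r-1}e^{\lambda n(z-1)},$$
which is \eqref{L} for $f(z)=z^r$.
\end{proof}

Taking $N=1$ we find
$$P\{Y_1=n\}=\frac{(\lambda n)^{n-1}}{(n-1)!}\left(1-\frac{n-1}{n}\right)e^{-\lambda n}\quad\text{ for }n\in\nat,$$
which is \eqref{borel}. Thus Lemma \ref{coef} holds for every i.i.d.\ sequence of Borel summands.

\section{Compound distributions with Borel summands}

Let $\theta\geq0$. For $m\in\nat_0$ let $N^{(m)}$ be independent of the summands and have the Delaporte distribution with pgf
$$H(z)^m\,e^{\theta(z-1)},\quad\text{ where }\quad H(z)=\frac{1-\lambda}{1-\lambda z}.$$
This is the Poisson distribution for $m=0$ and the Bartlett distribution for $m=1$. Fix $n\in\nat_0$ and, for $j,m\in\nat_0$, put
$$x=\theta+\lambda n,\qquad u_{j,m}(n)=P\{T_{j+N^{(m)}}=n\}.$$
Further let $\varphi_m(z)=H(z)^me^{x(z-1)}$ for $m\geq-1$. Lemma \ref{coef}, applied to the pgf $z^jH(z)^me^{\theta(z-1)}$, reads
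\begin{equation}\label{u}
u_{j,m}(n)=[z^{n-j}]\,(1-\lambda z)\,\varphi_m(z)=(1-\lambda)\,[z^{n-j}]\,\varphi_{m-1}(z).
\end{equation}

\subsection{Compound Poisson, Bartlett and Delaporte distributions}

Let $\alpha^\ell(a)=a(a+1)\cdots(a+\ell-1)$, with $\alpha^0(a)=1$. For $a\in\nat$ these are the symbols of Riordan used in \cite{FKS}.

\begin{theorem}[{\cite[Theorems 3.3 and 3.4]{FKS}}]\label{closed}
Let $\lambda\in(0,1)$, $\theta\geq0$ and $m,n\in\nat_0$. With $x=\theta+\lambda n$ we have
\begin{equation}\label{del}
P\{T_{N^{(m)}}=n\}=\frac{(1-\lambda)^me^{-x}}{n!}\sum_{\ell=0}^n\binom n\ell\alpha^\ell(m-1)\,\lambda^\ell x^{n-\ell}.
\end{equation}
In particular, the compound Bartlett distribution is given by
\begin{equation}\label{bar}
u_{0,1}(n)=(1-\lambda)\,\frac{x^n}{n!}\,e^{-x}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{u} the probability equals $(1-\lambda)^me^{-x}\,[z^n]\,(1-\lambda z)^{-(m-1)}e^{xz}$. Now insert the binomial series $(1-\lambda z)^{-a}=\sum_{\ell\geq0}\alpha^\ell(a)(\lambda z)^\ell/\ell!$.
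\end{proof}

For $m=0$ and $\theta>0$ the sum in \eqref{del} is $x^n-\lambda nx^{n-1}=\theta x^{n-1}$. So we also recover the GPD, with $S(0,\theta,\lambda)=1/\theta$.

\subsection{Compound shifted Delaporte mixtures}

Define $q_k(j)$ for $k\in\nat$ and $j=0,\ldots,k-1$ by $q_1(0)=1$ and, for $k\geq2$,
\begin{equation}\label{q}
q_k(j)=\frac{\theta+\lambda j}{1-\lambda}\,q_{k-1}(j)+\frac{\lambda^2(k+j-2)}{(1-\lambda)^2}\,q_{k-1}(j-1),
\end{equation}
where $q_k(-1)=q_k(k)=0$ for all $k\in\nat$. These numbers are nonnegative.

\begin{theorem}[{\cite[Theorem 3.8 and Corollary 3.9]{FKS}}]\label{main}
Let $\lambda\in(0,1)$, $\theta\geq0$ and $k\in\nat$. Then
\begin{equation}\label{S}
S(k,\theta,\lambda)=\frac1{1-\lambda}\sum_{j=0}^{k-1}q_k(j),
\end{equation}
and consequently
$$P\{V_k=j\}=\frac{q_k(j)}{(1-\lambda)\,S(k,\theta,\lambda)},\quad j=0,\ldots,k-1,$$
defines a distribution. If $V_k,N^{(k)},\ldots,N^{(2k-1)}$ and the Borel sequence $(Y_i)_{i\in\nat}$ are independent, then
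$$\sum_{i=1}^{V_k+N^{(k+V_k)}}Y_i$$
has the distribution $p_k$ of \eqref{pk}.
\end{theorem}
\begin{proof}
Since $H'=\frac{\lambda}{1-\lambda}H^2$, we have $\varphi_m'=x\varphi_m+\frac{m\lambda}{1-\lambda}\varphi_{m+1}$, and therefore
$$x(1-\lambda z)\,\varphi_m=x\varphi_m-\lambda z\varphi_m'+\frac{m\lambda^2}{1-\lambda}\,z\varphi_{m+1}.$$
Take the coefficient of $z^{n-j}$, noting that $z\varphi_m'$ contributes $(n-j)[z^{n-j}]\varphi_m$ and that $x-\lambda(n-j)=\theta+\lambda j$. By \eqref{u} the result is
\begin{equation}\label{three}
x\,u_{j,m}(n)=\frac{\theta+\lambda j}{1-\lambda}\,u_{j,m+1}(n)+\frac{m\lambda^2}{(1-\lambda)^2}\,u_{j+1,m+2}(n).
\end{equation}

We claim that for all $k\in\nat$
\begin{equation}\label{mix}
(1-\lambda)\,\frac{x^{n+k-1}}{n!}\,e^{-x}=\sum_{j=0}^{k-1}q_k(j)\,u_{j,k+j}(n).
\end{equation}
For $k=1$ this is \eqref{bar}. For $k\geq2$, multiply the identity for $k-1$ by $x$ and apply \eqref{three} with $m=k-1+j$ to its $j$-th term. Then $u_{j,k+j}(n)$ arises from the terms with indices $j$ and $j-1$, and its total coefficient is the right-hand side of \eqref{q}. This proves \eqref{mix}.

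Each $u_{j,m}$ is a probability distribution on $\nat_0$, so summing \eqref{mix} over $n$ gives \eqref{S}. Finally, dividing \eqref{mix} by $(1-\lambda)S(k,\theta,\lambda)>0$ yields
$$p_k(n)=\sum_{j=0}^{k-1}P\{V_k=j\}\,P\{T_{j+N^{(k+j)}}=n\},$$
which by independence is the assertion.
\end{proof}

Remark 3.11 of \cite{FKS} excludes a compound representation for $k=-1$ and small $\theta$, and asks whether one can exist for negative $k$ under other conditions. For summands of the same parameter $\lambda$, which is the setting of that remark, the answer is no. Note that for $k<0$ and $\theta>0$ the constant $S(k,\theta,\lambda)\leq\theta^kS(0,\theta,\lambda)$ is finite.

\begin{prop}\label{neg}
Let $\lambda\in(0,1)$, $\theta>0$ and $k\in-\nat$. Then $p_k$ is not a compound distribution with Borel summands of parameter $\lambda$.
\end{prop}
\begin{proof}
Suppose that $T_N$ has distribution $p_k$. The summands are at least $1$ and $p_k(1)>0$, so $P\{N=1\}>0$. On the other hand $p_k(n)\geq P\{N=1\}P\{Y_1=n\}$ for every $n\in\nat$, whence
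$$P\{N=1\}\leq\frac{p_k(n)}{P\{Y_1=n\}}=\frac{e^{-\theta}(\theta+\lambda n)^k}{S(k,\theta,\lambda)}\left(1+\frac{\theta}{\lambda n}\right)^{n-1}.$$
The last factor is at most $e^{\theta/\lambda}$, so the right-hand side tends to $0$ as $n\to\infty$. This is a contradiction.
\end{proof}

\subsection{Overview of the argument}

The proof of Theorem \ref{main} consists of Lemma \ref{coef}, the relation \eqref{three} and the induction \eqref{mix}. Induction on $k$ through multiplication by $\theta+\lambda n$ is the strategy of \cite{FKS}, and for $\theta=0$ that of \cite{Car,Smi}. The relation \eqref{three} is the coefficient counterpart of their differentiation step. Section 3.5 of \cite{FKS} also points out that the distributions in question are Lagrangian, but does not use this in the proofs.

The simplification comes from starting with \eqref{u}. This one formula replaces the Abel sum for the convolution powers, the summation leading to the GPD, the separate treatment of the Bartlett case, the identity of Hurwitz and the limits $\theta\downarrow0$. It also removes the implicit differentiation, since the only function to be differentiated is the explicit pgf $\varphi_m$.

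\end{document}
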